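# Shared Stabilizing Representations: √log M Features for M Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizable linear system with $\ell$ unstable modes can be stabilized through $\ell$ linear features of its state, given by its left unstable subspace. We ask how many features are needed when $M$ systems must use the same ones, each with its own static gain. For uniformly stabilizable systems, we prove that the answer is $\Theta(\ell+\sqrt{\log M})$. The upper bound is independent of the state dimension, assumes no similarity between the systems, and is attained by a random representation. The lower bound holds even for representations designed from the exact models. If the systems admit closed-loop decay rate $\alpha$, the dependence on $M$ is $\sqrt{\log M/\alpha}$ up to absolute constants. Preserving the linear quadratic regulator (LQR) cost within any fixed factor is harder: the optimal dimension becomes $(2+o(1))\log M/\log\log M$.

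## 1 Introduction

Policy search is cheaper when the policy acts on a few features of the state. Toso, Ye and Anderson [1] make this precise for learning to stabilize a linear time-invariant (LTI) system. They write the gain as $K=\theta\Phi^\top$, where the representation $\Phi$ spans the left unstable subspace, and search only over the low-dimensional head $\theta$. They suggest extending the approach to several systems whose unstable subspaces are similar.

Such an extension needs a representation that all the systems can use. Similarity looks essential here, since the left unstable subspaces of $M$ unrelated systems may span $M\ell$ dimensions. A representation, however, need not contain the left unstable subspace, or even be close to it, to support a stabilizing gain. This leads to three questions:

- *How large must a representation be if $M$ unrelated systems are to be stabilized through it?*
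- *Does knowing the systems allow a smaller representation?*
- *How many more features are needed to preserve the LQR cost?*

### 1.1 Contributions

- **A representation that needs no data:** Above a threshold independent of the state dimension, $p$ Gaussian features fail to support a stabilizing gain with probability $e^{-\Omega(\alpha p^2)}$ (Theorem 1). The exponent is quadratic in $p$ and does not deteriorate with $\ell$. The head is computed by a short sequence of least-squares problems.

- **A matching lower bound:** We construct $e^{O(\alpha p^2)}$ systems, each with one input and one unstable mode, that share no $p$-dimensional representation (Theorem 2). No bound is placed on the heads. The optimal dimension is therefore $\Theta(\ell+\sqrt{\log M})$ (Corollary 1).

- **The price of performance:** We determine, with its leading constant, the dimension needed to preserve the LQR cost (Theorem 3).

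### 1.2 Related Work

- **Unstable subspace representations:** Hu et al. [2] and Zhang et al. [3] stabilize a system through its right unstable subspace. The left unstable subspace is learned from adjoint data in [1, 4], and from multi-step reconstruction losses in [5]. These works treat one system. Stacking the representations of [1] gives dimension $\min\{M\ell,d_x\}$, where $d_x$ is the state dimension.

- **Multi-task control:** The closest formulation is that of Zhang et al. [6], who assume that expert gains share a low-dimensional representation and study how to learn it. Other works seek one controller for all tasks [7, 8], or a small set of controllers [9]. To our knowledge, the dimension at which a shared stabilizing representation must exist has not been studied.

- **Static output feedback:** With $d_u$ inputs and $p$ outputs, $d_up>d_x$ suffices for generic pole placement [10], and $d_up\ge d_x$ is necessary for generic stabilizability [11]. Theorem 1 replaces $d_x$ by the conditioning of the state-feedback problem. Hadach et al. [12] also use random measurements, but redraw them at every step and study mean-square stability.

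- **Tools:** Random embeddings [13] pay $\log M$ dimensions to preserve $M$ vectors or subspaces with constant distortion. Both of our rates are smaller. Our interpolation step is familiar from randomized linear algebra [14], and scaled small-gain tests are classical [15]. Lemma 5 adapts an argument of Fisher and Micchelli [16].

### 1.3 Notation

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or operator norm, and $s_j(\cdot)$ for the $j$-th largest singular value. The pseudoinverse is $(\cdot)^\dagger$, and $P_L$ is the orthogonal projector onto a subspace $L$. Logarithms are natural, and circles carry the uniform probability measure.

## 2 Problem Formulation

Consider real LTI systems $x_{t+1}=Ax_t+Bu_t$ on a common state space $\mathbb R^{d_x}$. We use a low-rank form of the strong stability condition of [17].

**Definition 1.** Let $\ell\ge1$, $\kappa\ge1$ and $\alpha\in(0,1]$. The class $\mathcal S(\ell,\kappa,\alpha)$ consists of pairs $(A,B)$, each equipped with a reference gain $K_0$ satisfying
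$$
\operatorname{rank}K_0\le\ell,\qquad \|B\|,\|K_0\|\le\kappa,\qquad \|(A+BK_0)^t\|\le\kappa e^{-\alpha t}\quad\text{for all }t\ge0 .
$$

A stabilizable system with at most $\ell$ eigenvalues of modulus at least one belongs to this class for some $\kappa$ and $\alpha$: take $K_0$ on its left unstable subspace. So does a stabilizable system with at most $\ell$ inputs.

A *representation* is a matrix $C\in\mathbb R^{p\times d_x}$. It *supports* $(A,B)$ if $\rho(A+B\theta C)<1$ for some *head* $\theta$.

**Definition 2.** Let $p_{\rm stab}(M)$ be the least $p$ with the following property. For every $d_x$, any family of at most $M$ systems in $\mathcal S(\ell,\kappa,\alpha)$ on $\mathbb R^{d_x}$ is supported by a single $C\in\mathbb R^{p\times d_x}$.

**Goal:** Determine $p_{\rm stab}(M)$ and construct a representation of that order.

## 3 Stabilizing on a Random Representation

Let $C$ have independent $\mathcal N(0,1/p)$ entries, with $p\ge\ell$. We may assume $d_x>p$, since otherwise $C$ is almost surely injective and every gain is available.

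Fix a system and factor $K_0=\theta_0\Phi^\top$, where $\Phi\in\mathbb R^{d_x\times\ell}$ has orthonormal columns. Define
$$
A_0=A+BK_0,\qquad F=B\theta_0,\qquad H_t=A_0^tF,
$$
so that $\|H_t\|\le\kappa^3e^{-\alpha t}$. We seek a head $\theta=\theta_0Y$ with $Y\in\mathbb R^{\ell\times p}$. Its closed-loop matrix is $A_0+FE$, where $E=YC-\Phi^\top$.

The error $E$ is typically large, but only its action on the responses $H_t$ affects stability. For an $\ell\times\ell$ scaling matrix $W\succ0$, let
$$
X(W)=\frac8\alpha\sum_{t\ge0}e^{\alpha t}H_tWH_t^\top .
$$

**Lemma 1.** *Suppose that $EX(W)E^\top\preceq2W$. Then $\|W^{-1/2}E(zI-A_0)^{-1}FW^{1/2}\|\le1/\sqrt2$ for all $|z|\ge1$, and $\rho(A_0+FE)<1$.*

Minimizing $EX(W)E^\top$ over $Y$ is a least-squares problem, solved in the semidefinite order by
$$
Y(W)=\Phi^\top X(W)C^\top\big(CX(W)C^\top\big)^\dagger .
$$
Let $\mathcal R(W)$ denote the minimum value. Since $X(\cdot)$ is monotone in the semidefinite order, so is $\mathcal R(\cdot)$. The following algorithm searches for a suitable scaling.

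> **Algorithm 1: Computing a head on a given representation**
>
> 1. **Input:** $A,B,K_0,C,\alpha$. **Initialize** $W=I$.
> 2. **While** $I+\mathcal R(W)\not\preceq2W$, **update** $W\leftarrow I+\mathcal R(W)$.
> 3. **Output:** $\theta=\theta_0Y(W)$.

**Theorem 1.** *Suppose that $(A,B)\in\mathcal S(\ell,\kappa,\alpha)$ and*
$$
p\ge\frac{200\,\ell}{\alpha}\log\frac{e\kappa}{\alpha}.
$$
*Then, with probability at least $1-2e^{-\alpha p^2/1024}$, Algorithm 1 stops within $\alpha p$ iterations and its output satisfies $\rho(A+B\theta C)<1$.*

**Proof idea:** For $\ell=1$, the head can cancel the first $p/2$ responses, leaving a tail of size about $e^{-\alpha p/2}$. It can therefore afford an exponentially large gain. Failure requires about $p/2$ Gaussian coordinates to be $e^{-\Omega(\alpha p)}$ simultaneously, which explains the quadratic exponent.

For $\ell>1$, cancelling equally many responses in each channel gives only the exponent $\alpha p^2/\ell$. The scaling $W$ directs cancellation to the channels where the gain is large. We show that the iterates increase while their determinants stay bounded, so the algorithm must stop. Appendix C gives the details.

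## 4 Systems with No Small Shared Representation

**Theorem 2.** *Suppose that $p\ge(200/\alpha)\log(e/\alpha)$. Let $n=24p\lceil80/\alpha\rceil$ and $d_x>n$. There are families of systems on $\mathbb R^{d_x}$, each system having one input and one unstable mode, that no single $C\in\mathbb R^{p\times d_x}$ supports. Such a family can be chosen in each of the following ways:*

*(a) in $\mathcal S(1,7,\alpha)$, with at most $e^{80\alpha p^2}$ members;*

*(b) in $\mathcal S(1,7e^{72\alpha p},\alpha)$, with at most $n^4$ members.*

**Proof idea:** Each system consists of an unstable mode and a stable delay line, driven by the same input. For any $C$, some member forces every available gain to act exponentially more strongly on the delay line than on the unstable mode. We show that such a gain can stabilize only if it is almost orthogonal to one of $e^{O(1/\alpha)}$ fixed subspaces of dimension $2p$. Rotating the delay line rules this out. The proof is in Appendix D.

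## 5 Representation Dimension Analysis

We now combine the two theorems.

**Corollary 1.** *There is an absolute constant $c$ such that the following holds for $\kappa\ge7$. For every $M$,*
$$
\ell\le p_{\rm stab}(M)\le\left\lceil\max\left\{\frac{200\,\ell}{\alpha}\log\frac{e\kappa}{\alpha},\ 32\sqrt{\frac{\log(4M)}{\alpha}}\right\}\right\rceil .
$$
*If $\log M\ge(c/\alpha)\log^2(e/\alpha)$, then also*
$$
p_{\rm stab}(M)\ge\sqrt{\frac{\log M}{80\alpha}} .
$$
*Thus $p_{\rm stab}(M)=\Theta(\ell+\sqrt{\log M})$ for fixed $\kappa$ and $\alpha$. Moreover, if $\ell=1$, $\kappa\ge(e/\alpha)^c$ and $M\ge(\alpha^{-1}\log\kappa)^c$, then, with absolute implied constants,*
$$
p_{\rm stab}(M)=\Theta\left(\frac{\log\kappa}{\alpha}+\sqrt{\frac{\log M}{\alpha}}\right).
$$

In the worst case, knowing the systems therefore saves only a constant factor over a random choice. The last display also shows that uniform stabilizability cannot be dropped.

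We turn to performance. For a stabilizing gain $K$, the LQR cost with identity weights and isotropic initial state is
$$
J(K)=\mathbb E\sum_{t\ge0}\big(\|x_t\|^2+\|Kx_t\|^2\big),\qquad\mathbb E[x_0x_0^\top]=I .
$$
Given $\varepsilon>0$, define $p_{\rm cost}(M)$ as in Definition 2, with the added requirement that each head satisfy $J(\theta C)\le(1+\varepsilon)J(K_0)$. When $K_0$ is the optimal gain, this requirement is near-optimality.

**Theorem 3.** *Fix $\ell\ge1$, $\kappa\ge2$, $\alpha\in(0,1]$ and $\varepsilon>0$. As $M\to\infty$,*
$$
p_{\rm cost}(M)=(2+o(1))\frac{\log M}{\log\log M},
$$
*and a Gaussian representation attains this rate.*

**Remark.** The leading constant does not depend on $\varepsilon$, so at dimension $O(\sqrt{\log M})$ the worst cost ratio must diverge. Note also that $J$ averages over initial states and is at least $d_x$. Theorem 3 makes no claim about the worst initial state.

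## 6 Conclusions and Future Work

Uniformly stabilizable systems share a representation of dimension $O(\ell+\sqrt{\log M})$, however different their unstable subspaces are, and this order is optimal. Two questions remain. First, the threshold in Theorem 1 multiplies $\ell$ by $\alpha^{-1}\log\kappa$. We have shown that each factor is necessary, but not that their product is. Second, although the representation needs no data, Algorithm 1 uses the model to compute the head. We have not analyzed whether the policy gradient method of [1] can find these heads.

# Appendix

## A Appendix Roadmap

Appendix B collects standard facts. Appendices C and D prove Theorems 1 and 2. Appendix E proves Corollary 1 and Theorem 3.

## B Auxiliary Results

**(F1) Nets [18].** For $\xi\in(0,1]$, any subset of the unit ball of an $m$-dimensional normed space contains a $\xi$-net of size at most $(3/\xi)^m$.

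**(F2) Gaussian bounds [18].** A standard Gaussian $\ell\times\ell$ matrix has expected norm at most $2\sqrt\ell$. For a standard Gaussian vector $g$ and a linear map $\mathcal L$, we have $\|\mathcal Lg\|^2\le2\|\mathcal L\|_F^2+4s\|\mathcal L\|^2$ with probability at least $1-e^{-s}$.

**(F3) Small balls [19].** Let $0<y<1$, let $v$ be uniform on the unit sphere of $\mathbb R^n$, and let $L$ be a subspace of dimension $k<n$. Both $\mathbb P(\chi_k^2\le yk)$ and $\mathbb P(\|P_Lv\|^2\le yk/n)$ are at most $(ey)^{k/2}$.

**(F4) Harnack's inequality.** A positive harmonic function $v$ on the unit disc satisfies $v(1/2)\le3v(0)$ and $|\nabla\log v(w)|\le2/(1-|w|^2)$.

**Lemma 2 (Interpolation).** *Let $V\supseteq\operatorname{col}\Phi$ be a fixed subspace of dimension $d\le p$, with orthonormal basis $U=[\Phi\ \ U_1]$. Set $Y=\Phi^\top U(CU)^\dagger$. Almost surely, $E=YC-\Phi^\top$ vanishes on $V$, and $YY^\top=G^{-1}$ for a matrix $0\prec G\preceq\Phi^\top C^\top C\Phi$. Moreover,*
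$$
\det G\sim\prod_{j=1}^{\ell}\frac{\chi^2_{p-d+j}}{p}\quad\text{(independent factors)},\qquad(G^{-1})_{ii}\sim\frac{p}{\chi^2_{p-d+1}} .
$$

*Proof.* The matrix $CU$ has full column rank, so $EU=0$, and $YY^\top$ is the leading $\ell\times\ell$ block of $(U^\top C^\top CU)^{-1}$. By the Schur complement formula, $G=\Phi^\top C^\top PC\Phi$, where $P$ projects onto $\operatorname{col}(CU_1)^\perp$. Since $P$ is independent of $C\Phi$, the matrix $pG$ is distributed as the Gram matrix of $\ell$ independent standard Gaussian vectors in $\mathbb R^{p-d+\ell}$. Gram–Schmidt orthogonalization gives both distributions. ∎

## C Stabilizing on a Random Representation

**Proof of Lemma 1.** The matrices $N_t=W^{-1/2}EH_tW^{1/2}$ satisfy $\sum_te^{\alpha t}N_tN_t^\top\preceq(\alpha/4)I$. For $|z|\ge1$, Cauchy–Schwarz gives
$$
\Big\|\sum_tz^{-t-1}N_t\Big\|^2\le\frac\alpha4\sum_te^{-\alpha t}\le\frac12 .
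$$
Hence $\det(zI-A_0-FE)=\det(zI-A_0)\det\big(I-E(zI-A_0)^{-1}F\big)\ne0$. ∎

Set $\Lambda=\alpha p/16$. The hypothesis of Theorem 1 gives $\Lambda\ge12\ell$ and $p\ge200\ell$. Define
$$
\mathcal W_\Lambda=\{W\succeq I:\det W\le e^\Lambda\}.
$$

**Lemma 3.** *There is a set $\mathcal N\subset\mathcal W_{2\Lambda}$ of size at most $e^{2\ell\Lambda}$ such that every $W\in\mathcal W_\Lambda$ satisfies $W\preceq W'$ for some $W'\in\mathcal N$.*

*Proof.* Let $\mathcal D$ be the set of $\ell\times\ell$ matrices with orthogonal columns whose lengths are at least one and have product at most $e^{\Lambda/2}$. Every $W\in\mathcal W_\Lambda$ equals $DD^\top$ for some $D\in\mathcal D$.

Take a maximal subset $\mathcal D'\subset\mathcal D$ with pairwise operator-norm distances greater than one. Each $D\in\mathcal D$ is within distance one of some $D'\in\mathcal D'$. Since $\|D'^{-1}\|\le1$, we get $\|D'^{-1}D\|\le2$, and so $DD^\top\preceq4D'D'^\top$. Let $\mathcal N=\{4D'D'^\top:D'\in\mathcal D'\}$. Its elements have determinant at most $4^\ell e^\Lambda\le e^{2\Lambda}$.

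We count by volume. The balls of radius $1/2$ around the points of $\mathcal D'$ are disjoint. A matrix in one of them has column lengths at most $e^{k_1},\dots,e^{k_\ell}$, for positive integers with $\sum_ik_i\le\Lambda/2+2\ell\le\Lambda$. There are at most $2^\Lambda$ such tuples, and the Euclidean unit ball of $\mathbb R^\ell$ has volume at most $(2\pi e/\ell)^{\ell/2}$. The union of the balls therefore has volume at most $2^\Lambda e^{\ell\Lambda}(2\pi e/\ell)^{\ell^2/2}$.

By (F2) and Markov's inequality, a matrix with independent $\mathcal N(0,1/(64\ell))$ entries has norm at most $1/2$ with probability at least $1/2$. Bounding its density shows that each ball has volume at least $\frac12(2\pi/(64\ell))^{\ell^2/2}$. Using $\Lambda\ge12\ell$, we conclude that
$$
|\mathcal N|\le2^{\Lambda+1}e^{\ell\Lambda}(64e)^{\ell^2/2}\le e^{2\ell\Lambda}.\qquad∎
$$

**Lemma 4.** *With probability at least $1-2e^{-p\Lambda/64}$, the map $W\mapsto I+\mathcal R(W)$ sends $\mathcal W_\Lambda$ into itself.*

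*Proof.* By monotonicity and Lemma 3, it suffices to show that $\det(I+\mathcal R(W))\le e^\Lambda$ for all $W\in\mathcal N$.

*Step 1: cancellation.* Fix $W=\sum_iw_ib_ib_i^\top\in\mathcal N$, with $b_i$ orthonormal, and let $\nu=32\kappa^6/\alpha^2$. Let $V$ be spanned by $\operatorname{col}\Phi$ and all vectors $H_tb_i$ for which $\nu w_i>e^{\alpha t/2}$. Since $\sum_i\log w_i\le2\Lambda$, its dimension satisfies
$$
d\le2\ell+\frac{2\ell\log\nu}{\alpha}+\frac{4\Lambda}{\alpha}\le\frac{14\ell}{\alpha}\log\frac{e\kappa}{\alpha}+\frac p4\le\frac p2 .
$$
Take $Y,E,G$ from Lemma 2. Only terms with $w_i\le e^{\alpha t/2}/\nu$ survive in $EX(W)E^\top$, so
$$
\mathcal R(W)\preceq E\Gamma E^\top,\qquad\Gamma=\frac{8}{\alpha\nu}\sum_te^{3\alpha t/2}H_tH_t^\top .
$$
The matrix $\Gamma$ does not depend on $W$. As $\sum_te^{-\alpha t/2}\le4/\alpha$, it satisfies $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma\le\ell$.

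*Step 2: the determinant.* Let $Z=\operatorname{tr}\big(C(\Gamma+\Phi\Phi^\top)C^\top\big)$ and $\Xi=I+YY^\top$. We have $I+\mathcal R(W)\preceq3I+2YC\Gamma C^\top Y^\top$ and $Y^\top\Xi^{-1}Y\preceq I$. Therefore
$$
\operatorname{tr}\big(\Xi^{-1}(I+\mathcal R(W))\big)\le3\ell+2Z .
$$
Also, $\det\Xi=\det(I+G)/\det G$ and $\operatorname{tr}G\le Z$. Two applications of the AM–GM inequality give
$$
\det(I+\mathcal R(W))\le\frac{\big[(1+Z/\ell)(3+2Z/\ell)\big]^\ell}{\det G}.
$$
For $x\ge12$ we have $(1+x)(3+2x)\le e^{x/2}$. The right side is thus at most $e^\Lambda$ whenever $Z\le\Lambda$ and $\det G\ge e^{-\Lambda/2}$.

*Step 3: probabilities.* The eigenvalues $\mu_j$ of $\Gamma+\Phi\Phi^\top$ are at most $2$ and sum to at most $2\ell$. Hence
$$
\mathbb Ee^{pZ/8}=\prod_j(1-\mu_j/4)^{-p/2}\le e^{p\ell/2},
$$
and $\mathbb P(Z>\Lambda)\le e^{-p\Lambda/12}$. This event is the same for every $W$.

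Log-convexity of Euler's gamma function $\boldsymbol\Gamma$ gives $\boldsymbol\Gamma(a+s)\ge a^s\boldsymbol\Gamma(a)$ for $s\ge1$. For $k\ge p/2$, it follows that
$$
\mathbb E(\chi_k^2/p)^{-p/8}=(p/2)^{p/8}\,\frac{\boldsymbol\Gamma(k/2-p/8)}{\boldsymbol\Gamma(k/2)}\le4^{p/8}.
$$
Lemma 2 and Markov's inequality now yield
$$
\mathbb P(\det G<e^{-\Lambda/2})\le(4^\ell e^{-\Lambda/2})^{p/8}\le e^{-p\Lambda/32}.
$$
The total failure probability is at most $e^{-p\Lambda/12}+e^{2\ell\Lambda-p\Lambda/32}\le2e^{-p\Lambda/64}$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 4, and note that $p\Lambda/64=\alpha p^2/1024$. The iterates $W_0=I$ and $W_{j+1}=I+\mathcal R(W_j)$ stay in $\mathcal W_\Lambda$. They increase, because $W_1\succeq W_0$ and $\mathcal R$ is monotone. If $W_{j+1}\not\preceq2W_j$, then $\det W_{j+1}>2\det W_j$. This can happen at most $\Lambda/\log2<\alpha p$ times. At termination $\mathcal R(W)\preceq2W$, and Lemma 1 applies. ∎

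## D Systems with No Small Shared Representation

Let $\mathcal H^2$ be the complex Hardy space of the unit disc.

**Lemma 5 (after [16]).** *Let $0<r<1$, and let $\omega$ be a bounded measurable real function on the circle $|\zeta|=r$, with mean $\bar\omega$. The compact operator $T:g\mapsto e^\omega g$, from $\mathcal H^2$ to $L^2$ of that circle, satisfies $s_{m+1}(T)\ge e^{\bar\omega}r^m$.*

*Proof.* For a nonzero polynomial $\varphi$ of degree at most $m$, let
$$
b_\varphi(\zeta)=\varphi(\zeta)\exp\left(-\frac1{2\pi}\int_0^{2\pi}\frac{e^{it}+\zeta}{e^{it}-\zeta}\log|\varphi(e^{it})|\,dt\right)
$$
be its inner factor. This is a Blaschke product of degree at most $m$, it has unit norm, and $b_{-\varphi}=-b_\varphi$.

Suppose that $\varphi_k\to\varphi\ne0$. Factor each $\varphi_k$ as a constant times $m$ factors $a\zeta+b$ with $|a|^2+|b|^2=1$. By compactness, the constants are bounded above and away from zero. The functions $\log|a\zeta+b|$ are uniformly bounded in $L^2$ of the unit circle. Hence $\log|\varphi_k|$ is bounded in $L^2$ and converges almost everywhere, so it converges in $L^1$. It follows that $b_{\varphi_k}\to b_\varphi$ pointwise in the disc, and therefore weakly in $\mathcal H^2$.

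Let $g_1,\dots,g_m$ be the leading right singular vectors of $T$. The map $\varphi\mapsto(\langle b_\varphi,g_j\rangle)_{j\le m}$ is continuous and odd from the unit sphere of $\mathbb C^{m+1}$ to $\mathbb C^m$. By the Borsuk–Ulam theorem it vanishes at some $\varphi$. Then
$$
s_{m+1}(T)\ge\|Tb_\varphi\|\ge\exp\int_{|\zeta|=r}(\omega+\log|b_\varphi|)\ge e^{\bar\omega}r^m .
$$
The middle step is Jensen's inequality. The last holds because a Blaschke factor with zero $a$ has mean log-modulus $\log\max\{r,|a|\}$ on this circle. ∎

For the rest of this appendix, assume the hypothesis of Theorem 2 and set
$$
\lambda=e^{-\alpha},\quad\sigma=e^{-\alpha/4},\quad q=\lceil80/\alpha\rceil,\quad\tau=6\alpha p,\quad n=24pq,\quad\eta=\frac1{200n}.
$$
We identify $h\in\mathbb R^n$ with the polynomial $h(\zeta)=\sum_{j=1}^nh_j\zeta^j$.

**Lemma 6.** *There is a collection $\mathscr L$ of at most $32^q$ subspaces of $\mathbb R^n$, each of dimension $2p$, with the following property. Suppose that $h\in\mathbb R^n$ and $k\in\mathbb R$ satisfy $|k|\le e^{-72\alpha p}\|h\|$, and that*
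$$
f(w)=(1-2w)\big(1-h(\lambda w)\big)-kw\tag{1}
$$
*has no zero in $|w|\le1$. Then $\|P_Lh\|<\eta\|h\|$ for some $L\in\mathscr L$.*

*Proof. Step 1: the subspaces.* Divide the circle $|w|=\sigma$ into $q$ equal arcs. A *profile* is a function $\omega$ equal to $a_i\tau$ on arc $i$, where the $a_i$ are nonnegative integers with $q\le\sum_ia_i\le4q$. There are at most $\binom{5q}{q}\le32^q$ profiles. Each has mean at least $\tau$ and maximum at most $4q\tau=\alpha n$.

Fix a profile, and let $(Tg)(w)=e^{\omega(w)}g(\lambda w)$ on $|w|=\sigma$. Lemma 5 applies with $r=\lambda\sigma=e^{-5\alpha/4}$. Define $T_\omega$ by restricting $T$ to $\operatorname{span}\{\zeta,\dots,\zeta^n\}$ and then projecting onto the orthogonal complement of the two functions $e^\omega$ and $e^\omega w/(1-2w)$.

On multiples of $\zeta^{n+1}$, the norm of $T$ is at most $e^{\alpha n}r^{n+1}\le1$. Removing the constant term and projecting change the operator by rank at most three. Therefore
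$$
s_{2p}(T_\omega)\ge s_{2p+3}(T)-1\ge e^{\tau-5\alpha(2p+2)/4}-1\ge e^{\alpha p}-1 .
$$
Let $L_\omega$ be spanned by the leading $2p$ eigenvectors of the real symmetric matrix $\operatorname{Re}(T_\omega^*T_\omega)$. This matrix dominates $\frac12T_\omega^*T_\omega$, so every real $h$ satisfies
$$
\|T_\omega h\|\ge\frac{e^{\alpha p}-1}{\sqrt2}\,\|P_{L_\omega}h\| .\tag{2}
$$
Let $\mathscr L$ be the collection of all $L_\omega$.

*Step 2: a zero-free polynomial determines a profile.* Put $\bar h=2\|h\|/\sqrt\alpha$. Then $|k|\le\bar h/2$, and Cauchy–Schwarz gives $|h(\lambda w)|\le\bar h/2$ for $|w|\le1$. Since $f(0)=1$ and $f$ has no zero in $[0,1]$, we have $f(1)=h(\lambda)-k-1>0$. Hence $\bar h>1$, and $|f|\le3+2\bar h<5\bar h$ on the disc.

Thus $v=\log(5\bar h/|f|)$ is positive and harmonic. As $f(1/2)=-k/2$, we have $v(1/2)\ge72\alpha p$, and (F4) gives $v(0)\ge4\tau$. The function $\tilde v=4\tau v/v(0)$ is therefore at most $v$ and has mean $4\tau$ on $|w|=\sigma$. By (F4), $\log\tilde v$ varies by at most $(8/\alpha)(2\pi/q)<\log2$ on each arc.

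Set $a_i=\lfloor\min_{\text{arc }i}\tilde v/\tau\rfloor$. The resulting $\omega$ satisfies $\tilde v/2-\tau\le\omega\le\tilde v$. Its mean lies in $[\tau,4\tau]$, so it is a profile. Moreover $e^\omega|f|\le5\bar h$.

*Step 3: conclusion.* Rearranging (1) gives
$$
h(\lambda w)=1-\frac{kw}{1-2w}-\frac{f(w)}{1-2w}.
$$
The projection in $T_\omega$ removes the first two terms, and $|1-2w|\ge1/2$ on $|w|=\sigma$. Hence $\|T_\omega h\|\le10\bar h$. By (2),
$$
\|P_{L_\omega}h\|\le\frac{20\sqrt2}{\sqrt\alpha\,(e^{\alpha p}-1)}\|h\|<\eta\|h\| .
$$
For the last inequality, put $x=\alpha p\ge200\log(e/\alpha)$. Then $n\le1944x/\alpha^2$, so
$$
4000\sqrt2\,n/\sqrt\alpha\le2\cdot10^7\,xe^{x/80}<e^x-1.\qquad∎
$$

**Lemma 7.** *There are $n^3$ orthogonal matrices $O_i\in\mathbb R^{n\times n}$ with the following property. For every subspace $V\subset\mathbb R^n$ of dimension at most $p$, some $O_i$ satisfies $\|P_LO_iv\|\ge\eta\|v\|$ for all $v\in V$ and all $L\in\mathscr L$.*

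*Proof.* We may assume $\dim V=p$. Let $O$ be Haar distributed. For a fixed unit vector $v$ and a fixed $L$, (F3) gives $\mathbb P(\|P_LOv\|\le3\eta)\le(13\eta^2n)^p$.

Fix an orthonormal frame $U\in\mathbb R^{n\times p}$. Take a union bound over $\mathscr L$ and over an $\eta$-net of the unit sphere of $\operatorname{col}U$. Since $q\le81p/200$,
$$
\mathbb P\Big(\min_{L\in\mathscr L}s_p(P_LOU)<2\eta\Big)\le32^q(39\eta n)^p\le32^q5^{-p}\le\frac12 .
$$
By (F1), the frames have an operator-norm $\eta$-net of size at most $(600n)^{np}<2^{n^3}$. Draw $n^3$ independent copies of $O$. With positive probability, every frame in the net attains the bound $2\eta$ for one of the copies. Passing to an arbitrary frame loses at most $\eta$. ∎

**Proof of Theorem 2.** It suffices to take $d_x=n+1$. Additional coordinates, on which $A$ and $B$ are zero, only add closed-loop eigenvalues at zero.

For each unit vector $\psi$, fix an orthonormal basis $\psi_\perp\in\mathbb R^{(n+1)\times n}$ of its orthogonal complement. Let $N$ be the shift on $\mathbb R^n$, with $Ne_j=e_{j+1}$ for $j<n$ and $Ne_n=0$. For $\beta\ge1$, define
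$$
\Omega=[\psi\ \ \psi_\perp O_i^\top],\qquad A=\Omega\begin{bmatrix}2&0\\0&\lambda N\end{bmatrix}\Omega^\top,\qquad B=\Omega\begin{bmatrix}1\\\beta e_1\end{bmatrix}.
$$
With $K_0=-2\psi^\top$ and $t\ge1$, we have
$$
\|(A+BK_0)^t\|\le2\beta\lambda^{t-1}+\lambda^t\le7\beta e^{-\alpha t}.
$$
The system therefore lies in $\mathcal S(1,7\beta,\alpha)$.

The family uses every $O_i$ and every $\psi$ in a set $\mathcal P$, chosen as follows.

- **Case (a).** Let $\beta=1$ and $\xi=e^{-72\alpha p}/2$. Let $\mathcal P$ be a $\xi$-net of the unit sphere of a fixed $(p+1)$-dimensional subspace. The family has at most $n^3(3/\xi)^{p+1}\le e^{80\alpha p^2}$ members.
- **Case (b).** Let $\beta=e^{72\alpha p}$ and $\xi=1/2$. Let $\mathcal P$ consist of $4p$ orthonormal vectors. The family has at most $4pn^3\le n^4$ members.

Let $C\in\mathbb R^{p\times d_x}$ be arbitrary. In both cases, some $\psi\in\mathcal P$ has a projection of length at most $\xi$ onto $\operatorname{col}C^\top$. In case (a), this holds because the fixed subspace meets $\ker C$ nontrivially. In case (b), it holds because the squared lengths of the $4p$ projections sum to at most $p$. For this $\psi$, choose $O_i$ by applying Lemma 7 to $V=\psi_\perp^\top\operatorname{col}C^\top$.

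Suppose that $K=g^\top$, with $g\in\operatorname{col}C^\top$, stabilizes the corresponding system. Put $k=g^\top\psi$ and $h=(\beta/\lambda)O_i\psi_\perp^\top g$. Then
$$
K(zI-A)^{-1}B=\frac{k}{z-2}+h(\lambda/z).
$$
Hence $\det(I-w(A+BK))$ is the polynomial (1), and by stability it has no zero in $|w|\le1$. Also $|k|\le\xi\|g\|$ and $\|h\|\ge\beta\|g\|/2$, so
$$
|k|\le(2\xi/\beta)\|h\|=e^{-72\alpha p}\|h\|.
$$
Lemma 6 gives $\|P_Lh\|<\eta\|h\|$ for some $L\in\mathscr L$. Since $h\in O_iV$, this contradicts the choice of $O_i$. ∎

## E Representation Dimension Analysis

**Proof of Corollary 1.** At the stated upper bound, Theorem 1 and a union bound give total failure probability at most $1/2$. The system $A=2I_\ell$, $B=I_\ell$ requires a gain of rank $\ell$. The square-root lower bound is Theorem 2(a) with $p=\lfloor\sqrt{\log M/(80\alpha)}\rfloor$.

For the last claim, apply Theorem 2(b) with $p=\lfloor\log(\kappa/7)/(72\alpha)\rfloor$. For large $c$, its hypothesis holds and $n^4\le(27\alpha^{-2}\log\kappa)^4\le M$. This gives the term $\alpha^{-1}\log\kappa$. Whenever $\sqrt{\log M/\alpha}$ exceeds that term, the square-root lower bound applies as well. ∎

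**Proof of Theorem 3.** Implied constants depend only on $\ell,\kappa,\alpha,\varepsilon$ and the number $\delta$ fixed below.

*Lower bound.* Let $d_x=p+1$ and $\xi=((1+\varepsilon)(p+5))^{-1/2}$. For each $\psi$ in a $\xi$-net of the unit sphere, take
$$
A=2\psi\psi^\top,\qquad B=\psi,\qquad K_0=-2\psi^\top .
$$
Then $A+BK_0=0$ and $J(K_0)=p+5$.

Given $C$, choose $\psi$ within distance $\xi$ of $\ker C$. A stabilizing gain $K=\theta C$ satisfies $|2+K\psi|<1$, so $1<|K\psi|\le\xi\|K\|$. Therefore $J(K)\ge\|K\|^2>(1+\varepsilon)J(K_0)$. The net has at most $\exp\big((\frac12+o(1))p\log p\big)$ points, which gives $p_{\rm cost}(M)\ge(2-o(1))\log M/\log\log M$.

*Upper bound.* Fix $\delta\in(0,1)$ and one system with $d_x>p$. Apply Lemma 2 to the span $V$ of the columns of $\Phi$ and of all $H_t$ with $t<\sqrt p$. Here $d=O(\sqrt p)$. Applying (F3) to the diagonal entries of $G^{-1}$ gives
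$$
\mathbb P\big(\|Y\|_F^2>p^{1-\delta}\big)\le\exp\Big(-\frac{1-\delta-o(1)}{2}\,p\log p\Big).\tag{3}
$$

We have $E=YCP_{V^\perp}$, and $CP_{V^\perp}$ is independent of $Y$. Condition on $Y$, outside the event in (3). For any fixed $\Sigma\succeq0$, (F2) shows that, with probability at least $1-e^{-p\log p}$,
$$
\operatorname{tr}(E\Sigma E^\top)\le p^{-\delta}\big(2\operatorname{tr}\Sigma+4\|\Sigma\|\,p\log p\big).\tag{4}
$$

We use (4) twice. First take $\Sigma_1=\frac8\alpha\sum_{t\ge\sqrt p}e^{\alpha t}H_tH_t^\top$, whose trace is $O(e^{-\alpha\sqrt p})$. Then $EX(I)E^\top=E\Sigma_1E^\top\preceq2I$ for large $p$. By Lemma 1, the gain $K=\theta_0YC=K_0+\theta_0E$ is stabilizing.

Next take $\Sigma_0=\sum_tA_0^t(A_0^t)^\top$. It satisfies $\|\Sigma_0\|=O(1)$ and $p<d_x\le\operatorname{tr}\Sigma_0\le J(K_0)$. Thus $\operatorname{tr}(E\Sigma_0E^\top)=o(1)J(K_0)$.

With $R_0=(zI-A_0)^{-1}$, the resolvent identity gives
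$$
\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1}=\begin{bmatrix}I\\K_0\end{bmatrix}R_0+\begin{bmatrix}R_0F\\K_0R_0F+\theta_0\end{bmatrix}(I-ER_0F)^{-1}ER_0 .
$$
Measure each term by the $L^2$ norm of its Frobenius norm on $|z|=1$. By Parseval's identity, the left side has norm $\sqrt{J(K)}$, and the first term on the right has norm $\sqrt{J(K_0)}$. The factor $ER_0$ has norm $\sqrt{\operatorname{tr}(E\Sigma_0E^\top)}$. The factors multiplying it have operator norm $O(1)$, by Definition 1 and Lemma 1. Hence $J(K)\le(1+o(1))J(K_0)$, uniformly over the class.

By (3) and (4), a union bound over the $M$ systems succeeds once
$$
p\ge\Big(\frac{2}{1-\delta}+o(1)\Big)\frac{\log M}{\log\log M}.
$$
Letting $\delta\downarrow0$ completes the proof. ∎
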